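# Minimax goodness-of-fit tests for the functional form of linear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional form of a linear mixed effects model (LMM) is commonly checked by relating residuals to predicted random effects. We ask how small a mis-specification any test can detect, and whether the predictions help. We determine, up to constant factors, the minimax separation rate for testing an LMM against arbitrary smooth dependence of the outcome on the covariates and the unobserved random effects. The result holds for every number of clusters $n$ and every cluster size $m$ above a fixed minimum, and needs only two moments of the errors. The rate has up to five regimes. Predicted random effects improve it by a power of $n$ in an explicit intermediate range of cluster sizes, while for smaller and for larger clusters the residuals alone are optimal. In the lower part of this range the rate is a power of $m\log n$, so that further clusters hardly help. In the upper part it is the same as if the random effects were observed. We give a sign-flipping test which holds its level in finite samples under symmetric errors. Without knowledge of the smoothness, it attains the rate in all regimes up to a power of $\log\log(nm)$.

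## 1 Introduction

Consider $n$ clusters of size $m$, put $N=nm$, and let $w_{ij}\in[0,1]^d$ be the covariates of observation $j$ in cluster $i$. The LMM of Laird and Ware (1982) is
$$y_{ij}=x(w_{ij})^T\beta+z(w_{ij})^Tb_i+\epsilon_{ij}.\tag{1}$$
The known functions $x$ and $z$ take values in $\mathbb R^p$ and $\mathbb R^k$ and give the rows of the design matrices $X_i$ and $Z_i$. We test (1) against
$$y_{ij}=z(w_{ij})^Tb_i+h(w_{ij},b_i)+\epsilon_{ij},\tag{2}$$
where $h$ is an unknown smooth function. This covers omitted fixed effects, the non-additivity of Tukey (1949), and smooth nonlinear mixed models in which a cluster's curve is determined by its least squares coefficient on $z$. Several of these departures may be present at once. Omitted random effects are treated separately.

Pan and Lin (2005) and Tang et al. (2014) gave tests for the fixed part of (1). Blagus and Peterlin (2019) proposed a test for the entire model, based on cumulative sums of transformed residuals ordered by the *individual* predicted values. They stressed that this ordering must include the predicted random effects. Under normality they proved consistency when one of the two design matrices is wrong. The method was developed by Peterlin et al. (2023). Peterlin (2026a,b) extended it to nested and crossed factors, with exact calibration under normal errors and a finite-sample power bound. These papers describe particular tests. They do not say what the best test can achieve, or when predicted random effects are needed to achieve it.

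For regression with observed covariates, the first question is answered by minimax theory (Ingster and Suslina, 2003; Guerre and Lavergne, 2002; Horowitz and Spokoiny, 2001). Mostafaiy and Dawood (2026) obtain minimax separation rates for the mean function of longitudinal data. Pesaran and Yamagata (2008) detect heterogeneity of finitely many slopes at the scale $n^{-1/4}m^{-1/2}$. In (2), however, an argument of $h$ is latent. It can only be predicted, from the same outcomes, with an error of order $m^{-1/2}$ and of unknown law.

The problem is therefore related to testing from indirect observations (Butucea, 2007; Laurent et al., 2012), where the operator is fixed and known. It is also related to estimation in nonseparable panels by deconvolution (Evdokimov, 2010). The resolution $(m\log n)^{-1/2}$ that appears below is known from the estimation of binomial mixtures (Vinayak et al., 2019). We know of no earlier minimax result for testing (1) against (2).

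Section 2 gives the assumptions and Section 3 the minimax rates. The tests are defined in Section 4 and their power is studied in Section 5. Section 6 discusses the scope of the results. All proofs are in the supplementary information at the end of the paper.

## 2 Notation, definitions and assumptions

Fix $s,t>0$, $d,k\ge1$ and $\alpha\in(0,1/2)$. The $C^s$ norm is the largest of the suprema of the derivatives of order below $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. The components of $x$ and $z$ are in $C^s$, and those of $z$ are linearly independent. Put $\bar z=\max(1,\sup|z|)$, $B_r=[-r,r]^k$ and $h_b=h(\cdot,b)$. Throughout, $n\ge2$ and $m\ge3(p+2k+1)$.

We consider all laws of the form (2) which satisfy the following conditions.

**(C1)** The clusters are independent and identically distributed (iid). Given $b_i$, the pairs $(w_{ij},\epsilon_{ij})$ are iid. The law $\nu$ of $w_{ij}$ does not depend on $b_i$ and has a density with values in $[1/L,L]$. Moreover, $E(\epsilon_{ij}\mid w_{ij},b_i)=0$ and $E(\epsilon_{ij}^2\mid w_{ij},b_i)\le L$.

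**(C2)** On $B_4$, the law of $b_i$ has a density $\varpi$ with values in $[1/L,L]$.

**(C3)** For all $b$ and $w$, $\ \int z\,h_b\,d\nu=0$, $\ \|h(\cdot,b)\|_{C^s}\le L$ and $\|h(w,\cdot)\|_{C^t}\le L$.

The constant $L$ is large enough for the standard normal law to satisfy (C2). All the distributions are unknown, and the error law may depend on $w_{ij}$ and $b_i$. The orthogonality in (C3) is a normalization: it makes $b_i$ the least squares coefficient on $z$ of the regression function of cluster $i$.

Write $\|\cdot\|$ for the norm of $L^2(\nu)$, and let $\tilde x$ be $x$ minus its $L^2(\nu)$ projection on the span of $z$. After a shift of $b_i$, model (1) becomes
$$H_0:\ h(w,b)=\tilde x(w)^T\beta\ \text{ for some }\beta .$$
We measure lack of fit by $\Delta=\Delta_1$, where
$$\Delta_r^2=\min_\beta\int_{B_r}\|h_b-\tilde x^T\beta\|^2\,db .$$
This is the $L^2$ distance from the nearest LMM over a fixed window of random effects. The window can be moved or rescaled by reparametrizing $b_i$.

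The *separation rate* $\rho^*$ is the infimum of those $\rho$ for which some test, possibly randomized, has size at most $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $\Delta\ge\rho$.

Constants $c,C>0$, and those implied by $\asymp$, depend only on $s,t,d,x,z,L,\alpha$ and the number of latent variables. They may change from line to line. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$.

## 3 Various regimes of detectable mis-specification

Define
$$\rho_R=(nm^2)^{-1/(4+d/s)},\qquad \rho_K=N^{-2/(4+d/s+k/t)},\qquad \rho_S=n^{-1/2-t/k},$$
$$\rho_P=\Big\{m\log\big(1+\rho_K^{-2/t}/m\big)\Big\}^{-t/2}.$$
The subscripts refer to *residuals*, *known* random effects, *sampling* of clusters and *predicted* random effects.

**Theorem 1.** *Uniformly in $n$ and $m$,*
$$\rho^*\asymp\max\{\rho_S,\ \min(\rho_R,\rho_P)\}.$$

The lower bound holds even if the null hypothesis is a single normal LMM with known parameters.

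To interpret the terms, call a test *residual-only* if it is unchanged when each $y_i$ is replaced by $y_i+Z_ic_i$, for arbitrary $c_i\in\mathbb R^k$. Such a test may use the covariates and the within-cluster residuals, but no prediction of $b_i$.

**Theorem 2.**

(i) *Among residual-only tests, the separation rate is of order $\max(\rho_S,\rho_R)$.*

(ii) *If the $b_i$ are observed, it is of order $\max\{\rho_S,\min(\rho_R,\rho_K)\}$.*

(iii) *If under both hypotheses the errors are $N(0,2)$ and independent of $(w_{ij},b_i)$, it is at least $c\max\{\rho_S,\min(\rho_R,\rho_P,N^{-1/4})\}$.*

(iv) *Let $h$ depend also on an omitted random effect $b_i^+\in\mathbb R^{k'}$, $k'\ge1$, with $(b,b^+)$ in place of $b$ in (C1)–(C3) and in $\Delta$. Then the separation rate is of order $\max(n^{-1/2-t/(k+k')},\rho_R)$.*

**Corollary 1.** *Let $\kappa=t(4+d/s)$. If $\kappa\le k+4$, residual-only tests are rate optimal for all $n$ and $m$. If $\kappa>k+4$, put*
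$$\gamma_1=\frac2{\kappa-4},\qquad\gamma_2=\frac4{\kappa+k-4},\qquad\gamma_3=\frac{\kappa-k}{2k},\qquad\gamma_4=\gamma_3+\frac\kappa{4t}.$$
*Then $\gamma_1<\gamma_2<\gamma_3<\gamma_4$, and for $m\asymp n^\gamma$ with fixed $\gamma$ the rate is as follows.*

| Range | Order of $\rho^*$ | Are residual-only tests optimal? |
|---|---|---|
| $0\le\gamma<\gamma_1$ | $\rho_R$ | yes |
| $\gamma_1<\gamma<\gamma_2$ | $(m\log n)^{-t/2}$ | no, by a power of $n$ |
| $\gamma_2<\gamma<\gamma_3$ | $\rho_K$ | no, by a power of $n$ |
| $\gamma_3<\gamma<\gamma_4$ | $\rho_R$ | yes |
| $\gamma>\gamma_4$ | $\rho_S$ | yes |

Predictions help by pooling clusters with similar random effects. In the first regime they are too noisy for this. In the second their resolution determines the rate, and in the third they are as good as the true effects. In the fourth, the hardest departures vary on a scale finer than the spacing of the $b_i$, so there is nothing to pool. In the fifth, a departure can be confined to a region which contains no $b_i$.

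As an illustration, take a random intercept model with one covariate and $s=t=2$. The transitions are at $m=n^{2/5},n^{2/3},n^4,n^{41/8}$, and the five rates are
$$(nm^2)^{-2/9},\qquad(m\log n)^{-1},\qquad(nm)^{-2/5},\qquad(nm^2)^{-2/9},\qquad n^{-5/2}.$$
By Theorem 2(iii), for $m\ge n^{1/7}$ these rates cannot be improved even with normal errors of known variance.

## 4 The proposed statistics and their null distributions

Let $\ell=\lfloor m/3\rfloor$ and $n'=\lfloor n/2\rfloor$. Split every cluster into three consecutive parts of size $\ell$. Pair $a=1,\dots,n'$ consists of clusters $2a-1$ and $2a$.

**Residual scores.** For $r=1,2$, regress the $2\ell$ outcomes in part $r$ of pair $a$ by least squares on $x$, with a common coefficient, and on $z$, with one coefficient for each cluster. Call the residuals $e_{ij}$. For an integer $D\ge1$, let $\phi$ be an orthonormal basis, in $L^2([0,1]^d)$, of the polynomials of degree below $D$ in each variable. It has $J=D^d$ elements. Define
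$$\xi_a^{(r)}=\Big(\frac1\ell\sum_{j\in\text{part }r}\phi(w_{ij})e_{ij}\Big)_{i=2a-1,\,2a}\in\mathbb R^{2J}.$$
With $\operatorname{clip}(u)=\max\{-1,\min(u,1)\}$ and $v_D=\sqrt{nJ}/m$, the first statistic is
$$T^R_D=\sum_a\operatorname{clip}\big(\xi_a^{(1)T}\xi_a^{(2)}/v_D\big).$$
It is residual-only.

Let $\mathcal H=L^2(\nu)\oplus L^2(\nu)$, and let $\delta(f)$ be the distance of $f\in\mathcal H$ from
$$\mathcal N=\{(x^T\beta+z^Tc_1,\ x^T\beta+z^Tc_2):\ \beta\in\mathbb R^p,\ c_1,c_2\in\mathbb R^k\}.$$

**Lemma 1.** *There is a linear map $U:\mathcal H\to\mathbb R^{2J}$ with $|Uf|\le C\delta(f)$ such that, for a pair with random effects $b,b'$,*
$$E(\xi_a^{(r)}\mid b,b')=U(h_b,h_{b'}),\qquad\operatorname{cov}(\xi_a^{(r)}\mid b,b')\preceq Cm^{-1}I .$$
*If both components of $f$ have $C^s$ norm at most $L$, then $|Uf|\ge c\,\delta(f)-CD^{-s}$.*

**Predicted features.** Part 3 gives a rough prediction of $b_i$. Take $\lfloor\sqrt\ell\rfloor$ disjoint groups of size $\lfloor\sqrt\ell\rfloor$ from it, and compute in each the minimum-norm least squares coefficient of $y$ on $z$. Let $\hat b_i$ be the coordinatewise median of these coefficients, as in the median-of-means method (Nemirovsky and Yudin, 1983). Put $I_i=1\{\hat b_i\in B_3\}$.

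To resolve scales finer than $m^{-1/2}$ we estimate functions of $b_i$ directly, using part 2. Draw independent $M_i\sim\text{Poisson}(\ell/2)$ and put
$$F_i(\omega)=\prod_{j=1}^{\min(M_i,\ell)}\Big(1+\frac{2\mathrm i}{\ell}\,\omega^Tz(w_{i,\ell+j})\,y_{i,\ell+j}\Big),\qquad \mathrm i=\sqrt{-1}.$$
This is the Poisson estimator of an exponential (Wagner, 1987; Beskos et al., 2006). Let $R_0=5\sqrt k\,\bar z^2$. For an integer $\Omega\ge1$, let $F_i$ be the vector of the $F_i(\omega)$ with $\omega\in(\pi/R_0)\{-2\Omega,\dots,2\Omega\}^k$.

For the analysis, let $\tilde F_i$ be the same vector with all $M_i$ factors, formed after extending part 2 by fresh conditionally iid observations. Put $\Sigma=\int zz^Td\nu$ and $\Lambda_b=1\{b\in B_4\}E(\tilde F_i\tilde F_i^*\mid b_i=b)$.

**Lemma 2.** *We have $E\{\tilde F_i(\omega)\mid b_i\}=\exp(\mathrm i\omega^T\Sigma b_i)$, and*
$$\operatorname{tr}\Lambda_b\le C\Omega^ke^{C\Omega^2/m},\qquad E\Lambda_{b_i}\preceq Ce^{C\Omega^2/m}I .$$

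Thus the prediction error is deconvolved without knowing its law, at a cost of the same form as for normal errors. The second statistic is
$$T^P_{D,\Omega}=\sum_{a\ne a'}\operatorname{Re}\,\zeta_a^*\zeta_{a'},\qquad \zeta_a=I_{2a-1}I_{2a}\ \xi_a^{(1)}\otimes F_{2a-1}.$$

**Sign-flipping.** For either statistic $T$, obtain $T^\sigma$ by replacing each $\xi_a^{(1)}$ by $\sigma_a\xi_a^{(1)}$, where the $\sigma_a$ are independent uniform signs. The $p$-value is $P_\sigma(T^\sigma\ge T)$. We write $\hat V=E_\sigma(T^\sigma)^2$.

Let $\mathcal G$ consist of all $T_D^R$ and $T^P_{D,\Omega}$ for which $D$ and $\Omega$ are powers of two with $D^d\le2^dN^2$ and $\Omega^k\le n$. The *combined test* rejects if some $p$-value is at most $\alpha/|\mathcal G|$. It does not depend on $s$, $t$ or $L$. Combining tests over resolutions is a standard route to adaptation (Baraud et al., 2003), and Durot and Rozenholc (2006) used it with random signs.

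**Theorem 3.** *Let (1) hold with any $\beta$ and any joint law of the covariates and random effects. Suppose that, given these, the errors are independent and symmetric about zero. Then the combined test has size at most $\alpha$.*

Conditions (C1)–(C3) are not needed here. The design may be fixed, and the errors may be heteroscedastic and have no moments.

## 5 Power under alternative hypotheses

Put $q=2k/(2t+k)$, so that $\rho_S=n^{-1/q}$. First consider $T^R_D$.

**Proposition 1.** *Let $n\ge C$ and $D\ge\rho_R^{-1/s}$. There is a number $S\ge0$ such that*
$$S+1\ge c\,n\min(\Delta_4^2/v_D,\ \Delta_4^q),\qquad ET_D^R\ge S/5-C,\qquad \operatorname{var}T_D^R\le E\hat V\le C(S+1).$$
*Under $H_0$, $S=0$ and $|ET^R_D|\le C$.*

The next result gives the moments needed for $T^P_{D,\Omega}$.

**Proposition 2.** *There are iid vectors $\tilde\zeta_a$ such that $\zeta_a=\tilde\zeta_a$ for all $a$ with probability at least $1-Cne^{-c\sqrt m}$. For a constant $C_1\ge1$, the moments $\mu=E\tilde\zeta_a$ and $\Gamma=E\tilde\zeta_a\tilde\zeta_a^*$ satisfy*
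$$|\mu|\ge c\Delta-C(D^{-s}+\Omega^{-t}),\qquad\|\Gamma\|_F^2\le C\,\Omega^ke^{C_1\Omega^2/m}\big(J/m^2+\Delta_4^{4-q}\big).$$
*Under $H_0$, $\mu=0$.*

The upper bounds in Theorems 1 and 2 follow by comparing these statistics with deterministic thresholds, which needs no symmetry. With sign-flipping we obtain the following adaptive result.

**Theorem 4.** *For all $s,t,L$, under (C1)–(C3), the combined test has power at least $1-\alpha$ whenever*
$$\Delta\ge C\max\big\{(\log\log N)^{1/2+t/k}\rho_S,\ (\log\log N)^{1/2}\min(\rho_R,\rho_P)\big\}.$$

## 6 Discussion and Conclusions

We found the order of the smallest departure from the functional form of a single-level LMM that can be detected uniformly over a smoothness class. The results make precise the suggestion of Blagus and Peterlin (2019) that an overall test should use the predicted random effects. For $\gamma_1<\gamma<\gamma_3$, every test which ignores them loses a power of $n$. For $\gamma<\gamma_1$ or $\gamma>\gamma_3$, and against omitted random effects, they cannot improve the worst-case rate. They may still improve power against particular alternatives.

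Theorem 1 also holds for unequal cluster sizes between $m$ and $Cm$. Observations can be discarded, and replacing $m$ by $Cm$ changes the rate by a bounded factor.

The power results require covariates which vary independently within clusters. They do not cover cluster-level covariates, strongly unbalanced designs or crossed factors. We have not shown that the $\log\log N$ factors in Theorem 4 are necessary. Splitting and pairing cost constant factors, and we have not studied finite-sample power numerically.

## Supplementary information

We use the following standard facts.

* **Jackson's theorem** (Timan, 1963). A function on a cube with $C^s$ norm at most one is uniformly within $CD^{-s}$ of a polynomial of degree below $D$ in each variable. The same holds for periodic functions and trigonometric polynomials.
* **Bonami's inequality** (O'Donnell, 2014, Theorem 9.21). A polynomial $T$ of degree two in independent uniform signs satisfies $\|T\|_r\le(r-1)\|T\|_2$ for $r\ge2$.
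* **Sub-Gaussian bound** (Vershynin, 2018, Sections 2.5–2.6). If $E\exp(W^2/K^2)\le e$, then $\log Ee^{\theta W}\le\theta EW+C\theta^2K^2$ for all real $\theta$.
* **Meyer's wavelet** (Meyer, 1992). There is a real Schwartz function $\eta$ on $\mathbb R^k$ whose integer translates are orthonormal and whose Fourier transform $\int\eta(b)e^{-\mathrm i\omega^Tb}db$ vanishes for $|\omega|\le2$. It is a tensor product of one-dimensional Meyer wavelets.

### S.1 The rates

Let $\rho_1$ be the unique positive solution of
$$N^2\rho^{4+d/s+k/t}=\exp(\rho^{-2/t}/m).\tag{3}$$
The left side increases in $\rho$ and the right side decreases. With $v=\rho_1^{-2/t}/m$, equation (3) reads $ve^{2v/(\kappa+k)}=\rho_K^{-2/t}/m$. Hence $v\asymp\log(1+\rho_K^{-2/t}/m)$, that is, $\rho_1\asymp\rho_P$. We put $\rho_0=\min(\rho_R,\rho_1)\le1$.

*Proof of Corollary 1 from Theorems 1 and 2.* Let $\kappa\le k+4$ and $r=\rho_R^{-1/t}\ge1$, so that $r^\kappa=nm^2$. At $\rho=\rho_R$ the left side of (3) is
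$$r^{\kappa-k}/m^2\le(r^2/m)^2\le e^{r^2/m}.$$
Hence $\rho_R\le\rho_1$, which proves the first claim.

Now let $\kappa>k+4$ and $m\asymp n^\gamma$. Then $\rho_P\asymp(m\log n)^{-t/2}$ for $\gamma<\gamma_2$, and $\rho_P\asymp\rho_K$ for $\gamma>\gamma_2$. As powers of $1/n$, the quantities $\rho_R$, $m^{-t/2}$, $\rho_K$ and $\rho_S$ have exponents
$$\frac{t(1+2\gamma)}\kappa,\qquad\frac{t\gamma}2,\qquad\frac{2t(1+\gamma)}{\kappa+k},\qquad\frac12+\frac tk .$$
Comparing these gives the table. ∎

### S.2 Proof of Lemma 1

For $f\in\mathcal H$, let $\mathbf f\in\mathbb R^{2\ell}$ list the values of its two components at the covariates in the given part of the respective clusters. Then $E\,\mathbf f^T\mathbf g=\ell\langle f,g\rangle$.

The space $\mathcal N$ is fixed and has dimension $r\le p+2k$. By (C1), the $C^s$ norm on $\mathcal N$ is at most $C$ times the $\mathcal H$ norm. Let $\Psi$ be the $2\ell\times r$ matrix of values of an orthonormal basis of $\mathcal N$. Its entries are bounded by $C$. Let $Q$ be the orthogonal projection off its columns.

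For $\theta=(\theta_1,\theta_2)\in\mathbb R^{2J}$ put $g_\theta=(\theta_1^T\phi,\theta_2^T\phi)$, so that $\|g_\theta\|\asymp|\theta|$. Then
$$\theta^T\xi=\ell^{-1}\mathbf g_\theta^TQ(\mathbf f+\boldsymbol\epsilon),\qquad f=(h_b,h_{b'}).$$
Define $U$ by $\theta^TUf=\ell^{-1}E\,\mathbf g_\theta^TQ\mathbf f$. This gives the stated mean. The map $U$ vanishes on $\mathcal N$, so $|Uf|\le C\delta(f)$ by the Cauchy–Schwarz inequality. For the remaining claims we may subtract from $f$ its projection on $\mathcal N$. We therefore assume $f\perp\mathcal N$ and $\|f\|_{C^s}\le C$.

*Lower bound.* We have
$$\det\big([\Psi,\mathbf f]^T[\Psi,\mathbf f]\big)=\det(\Psi^T\Psi)\,\mathbf f^TQ\mathbf f\le C\ell^r\,\mathbf f^TQ\mathbf f .$$
By the Cauchy–Binet formula, the left side has expectation $\sum_j\binom\ell j\binom\ell{r+1-j}A_j$. Here $A_j$ is the expected square of a maximal minor with $j$ rows from the first cluster. The integral form of the same formula (Andréief's identity) shows that $\sum_jA_j/\{j!(r+1-j)!\}$ is the Gram determinant in $\mathcal H$ of the basis together with $f$. This determinant is $\|f\|^2$. Since $\ell\ge r+1$, it follows that $E\,\mathbf f^TQ\mathbf f\ge c\ell\|f\|^2$.

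Let $g_\theta$ be the projection of $f$ on the pairs of polynomials. Then $|\theta|\le C\|f\|$, and $\|f-g_\theta\|\le CD^{-s}$ by Jackson's theorem. Therefore
$$C\|f\|\,|Uf|\ge\theta^TUf\ge c\|f\|^2-CD^{-s}\|f\|.$$

*Covariance.* Write
$$\ell\,\theta^T\xi=\mathbf g_\theta^TQ\boldsymbol\epsilon+\mathbf g_\theta^T\mathbf f-\mathbf g_\theta^T(I-Q)\mathbf f .$$
The first two terms have variance at most $C\ell|\theta|^2$, by (C1) and the boundedness of $f$. For the third we use
$$|(I-Q)\mathbf f|^2\le2\ell^{-1}|\Psi^T\mathbf f|^2+C\ell^{-1}\|\Psi^T\Psi-\ell I\|_F^2 .$$
The first summand is a bound when $\|\Psi^T\Psi-\ell I\|_F\le\ell/2$. Otherwise the second is, because $|\mathbf f|^2\le C\ell$.

Each entry of $\Psi^T\mathbf f$ and of $\Psi^T\Psi-\ell I$ has mean zero and is a sum of $2\ell$ independent bounded terms. Given any one covariate value, its second moment is thus at most $C\ell$, and so the conditional mean of $|(I-Q)\mathbf f|^2$ is at most $C$. Summing over the entries of $\mathbf g_\theta$ gives $E\{|\mathbf g_\theta|^2|(I-Q)\mathbf f|^2\}\le C\ell|\theta|^2$. ∎

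### S.3 Proof of Lemma 2

For iid integrable $A_j$ independent of $M\sim\text{Poisson}(\ell/2)$, we have $E\prod_{j\le M}A_j=\exp\{\ell(EA_1-1)/2\}$. By (C1) and (C3), $E(zy\mid b)=\Sigma b$. Put $S_b=E(zz^Ty^2\mid b)$, so that $S_b\preceq CI$ on $B_4$. We obtain the stated mean, and
$$E\{\tilde F(\omega)\overline{\tilde F(\omega')}\mid b\}=\exp\{\mathrm i(\omega-\omega')^T\Sigma b+2\omega^TS_b\omega'/\ell\}.$$
Taking $\omega=\omega'$ gives the trace bound.

Expand the second factor in its power series. For complex $\theta_\omega$ and $b\in B_4$,
$$E\Big(\Big|\sum_\omega\theta_\omega\tilde F(\omega)\Big|^2\,\Big|\,b\Big)=\sum_{r\ge0}\frac{(2/\ell)^r}{r!}\Big|\sum_\omega\theta_\omega e^{\mathrm i\omega^T\Sigma b}(S_b^{1/2}\omega)^{\otimes r}\Big|^2\le\sum_{r\ge0}\frac{(C/\ell)^r}{r!}\Big|\sum_\omega\theta_\omega e^{\mathrm i\omega^T\Sigma b}\omega^{\otimes r}\Big|^2 .$$

The eigenvalues of $\Sigma$ lie in $[c,\bar z^2]$. Hence $\mathbb T=\Sigma^{-1}[-R_0,R_0]^k$ contains $B_4$ and has volume of order one. We regard $\mathbb T$ as a torus, whose Fourier basis is $e^{\mathrm i\omega^T\Sigma b}$, $\omega\in(\pi/R_0)\mathbb Z^k$. Bound $\varpi$ by $L$ and integrate the last expression over $\mathbb T$. Parseval's identity gives the bound $C\sum_\omega|\theta_\omega|^2e^{C|\omega|^2/\ell}$, as required. ∎

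### S.4 Proof of Theorem 3

Condition on the covariates, the random effects, the $M_i$ and the errors outside part 1. This fixes $\xi_a^{(2)}$, $F_i$ and $I_i$. Under (1), $\xi_a^{(1)}$ is a linear function of the errors in part 1 of pair $a$. The joint conditional law of the $\xi_a^{(1)}$ is therefore invariant under sign changes. Each $p$-value is thus a valid randomization $p$-value, and a union bound completes the proof. ∎

### S.5 Proof of Proposition 1

Let $b,b'$ be the random effects of a pair, and put $Y=1\{b,b'\in B_4\}\,\delta(h_b,h_{b'})^2$.

**Lemma 3.** *For every $g\in L^2(\nu)$ orthogonal to $z$, $\ \int_{B_r}\delta(h_b,g)^2db\ge\Delta_r^2/2$. Moreover, $EY\asymp\Delta_4^2$ and $Y\le C\Delta_4^{2-q}$.*

*Proof.* By orthogonality to $z$,
$$\delta(h_b,g)^2=\min_\beta\big(\|h_b-\tilde x^T\beta\|^2+\|g-\tilde x^T\beta\|^2\big).$$
Let $\tilde x^T\beta_g$ be the projection of $g$ on the span of $\tilde x$. For every $\beta$ we have $\|\tilde x^T(\beta-\beta_g)\|\le\|g-\tilde x^T\beta\|$. Hence $\|h_b-\tilde x^T\beta_g\|^2\le2\delta(h_b,g)^2$. Integrating proves the first claim. With $g=h_{b'}$ and (C2), it gives $EY\ge c\Delta_4^2$.

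Let $\beta$ attain $\Delta_4$, and put $h_b^\circ=h_b-\tilde x^T\beta$. Then $\delta(h_b,h_{b'})^2\le\|h_b^\circ\|^2+\|h_{b'}^\circ\|^2$, so $EY\le C\Delta_4^2$.

The function $\tilde x^T\beta$ is a projection of the average of $h_b$ over $B_4$, so its norm is at most $L$. For a unit vector $e\in L^2(\nu)$, the function $b\mapsto\langle h_b^\circ,e\rangle$ therefore has $C^t$ norm at most $2L$. Its $L^2(B_4)$ norm is at most $\Delta_4$. On a subcube of $B_4$ with side $r\le1$, it is within $Cr^t$ of its Taylor polynomial. By equivalence of norms on polynomials, it is bounded there by $C(r^{-k/2}\Delta_4+r^t)$.

Take $r=\min(1,\Delta_4^{2/(2t+k)})$, or let $r\to0$ if $\Delta_4=0$. Since $\Delta_4\le C$, we obtain $\sup_{B_4}\|h_b^\circ\|^2\le C\Delta_4^{2-q}$. ∎

Write $v=v_D$, $X=\xi^{(1)T}\xi^{(2)}/v$ and $\bar X=|U(h_b,h_{b'})|^2/v$. Given $b,b'$, the two scores are independent. By Lemma 1, $X$ has conditional mean $\bar X$ and conditional variance at most
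$$C\{\bar X/(mv)+J/(mv)^2\}\le C(\bar X/\sqrt n+1/n).$$
If $\bar X\le1/2$, then $|\operatorname{clip}X-X|\le(X-\bar X)^2$. If $\bar X>1/2$, Chebyshev's inequality gives $P(X<1/4\mid b,b')\le C/\sqrt n$. For $n\ge C$ we get, in both cases,
$$E(\operatorname{clip}X\mid b,b')\ge\tfrac15\min(\bar X,1)-C/n,\qquad E\{(\operatorname{clip}X)^2\mid b,b'\}\le C\{\min(\bar X,1)+1/n\}.$$
Put $S=n'E\min(\bar X,1)$. Since $\hat V$ is the sum of the squared terms of $T_D^R$, the moment bounds follow. Under $H_0$ we have $\bar X=0$, so $S=0$ and $|E\operatorname{clip}X|\le C/n$.

It remains to bound $S$ from below. The condition on $D$ gives
$$nD^{-2s}\le n\rho_R^2=(n\rho_R^{-d/s})^{1/2}/m\le v.\tag{4}$$
Lemma 1 then yields $Y/v\le C(\bar X+1/n)$. By Lemma 3,
$$C(S+1)\ge nE\min(Y/v,1)\ge\frac{n\,EY}{\max(v,C\Delta_4^{2-q})}\ge c\,n\min(\Delta_4^2/v,\Delta_4^q).\qquad∎$$

### S.6 Proof of Proposition 2

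*Coupling.* Consider a group of size $g=\lfloor\sqrt\ell\rfloor$ with design matrix $Z$, and condition on $b_i$. By Chebyshev's inequality, $Z^TZ\succeq cgI$ except with probability $C/g$. By (C1) and (C3), $Z^T(y-Zb_i)$ has mean zero and second moment at most $Cg$. The group estimate is therefore within $1$ of $b_i$ except with probability $C/g$, uniformly in $b_i$. Hoeffding's inequality, applied to the $g$ groups, gives $P(|\hat b_i-b_i|_\infty>1)\le Ce^{-c\sqrt m}$.

Define $\tilde I_i$ like $I_i$, replacing $\hat b_i$ by $b_i$ on this exceptional event. Then
$$1\{b_i\in B_2\}\le\tilde I_i\le1\{b_i\in B_4\}.$$
Define $\tilde\zeta_a$ using $\tilde I_i$ and $\tilde F_i$. Since $P(M_i>\ell)\le e^{-c\ell}$, the coupling claim follows. Given the two random effects, the four factors of $\tilde\zeta_a$ are independent.

*Mean.* Put
$$\iota(b)=E(\tilde I_i\mid b_i=b),\qquad\bar\iota=E\iota(b_i)\ge c,\qquad\bar h=E\{\iota(b_i)h_{b_i}\}/\bar\iota,\qquad u(b)=U(h_b,\bar h).$$
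Let $G=\iota\varpi u$ on $B_4$ and $G=0$ on the rest of $\mathbb T$. Then $|G|\le C$. By Lemmas 1 and 2, the block of $\mu$ at frequency $\omega$ is $\bar\iota\int_{\mathbb T}G(b)e^{\mathrm i\omega^T\Sigma b}db$. Under $H_0$ we have $u=0$, so $\mu=0$.

Let $\Pi_\Omega$ be the Fourier projection on the frequencies $(\pi/R_0)\{-\Omega,\dots,\Omega\}^k$, and let $\|\cdot\|_{\mathbb T}$ be the norm of $L^2(\mathbb T;\mathbb R^{2J})$. Parseval's identity gives $|\mu|\asymp\|\Pi_{2\Omega}G\|_{\mathbb T}$.

Choose a smooth $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$, and put $f=\chi u$. Since $\iota=1$ on $B_2$, we have $\chi G=\varpi f$. The function $\bar h$ is orthogonal to $z$ and has $C^s$ norm at most $L$. Lemmas 1 and 3 therefore give
$$\|f\|_{\mathbb T}\ge c\Delta-CD^{-s}.\tag{5}$$

By Jackson's theorem, $I-\Pi_\Omega$ maps $\chi$ and each $\chi h(w,\cdot)$ to functions with $L^2$ norm at most $C\Omega^{-t}$. Integrate the squared bounds over $w$ and apply the bounded linear map $U$, which commutes with $\Pi_\Omega$. This gives $\|f-\Pi_\Omega f\|_{\mathbb T}\le C\Omega^{-t}$. By (C2),
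$$\|\Pi_\Omega(\chi G)\|_{\mathbb T}\|f\|_{\mathbb T}\ge\langle\varpi f,\Pi_\Omega f\rangle_{\mathbb T}\ge L^{-1}\|f\|_{\mathbb T}^2-C\Omega^{-t}\|f\|_{\mathbb T}.\tag{6}$$

Let $\chi_\Omega$ be a trigonometric polynomial of degree at most $\Omega$ in each variable with $\sup|\chi-\chi_\Omega|\le C\Omega^{-t}$. Since $\Pi_\Omega(\chi_\Omega G)=\Pi_\Omega(\chi_\Omega\Pi_{2\Omega}G)$,
$$\|\Pi_\Omega(\chi G)\|_{\mathbb T}\le C\|\Pi_{2\Omega}G\|_{\mathbb T}+C\Omega^{-t}.\tag{7}$$
Inequalities (5)–(7) give the bound on $|\mu|$.

*Second moment.* Let $A=1\{b,b'\in B_4\}E(\xi^{(1)}\xi^{(1)T}\mid b,b')$. Then $0\preceq\Gamma\preceq E(A\otimes\Lambda_b)$, and Lemma 1 gives $\|A\|_F^2\le C(J/m^2+Y^2)$.

Let $(A^\circ,\Lambda^\circ)$ be an independent copy of $(A,\Lambda_b)$. We have $\operatorname{tr}(\Lambda_b\Lambda^\circ)\ge0$ and $2\operatorname{tr}(AA^\circ)\le\|A\|_F^2+\|A^\circ\|_F^2$. Hence, by symmetry and Lemma 2,
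$$\|\Gamma\|_F^2\le E\{\operatorname{tr}(AA^\circ)\operatorname{tr}(\Lambda_b\Lambda^\circ)\}\le E\{\|A\|_F^2\operatorname{tr}(\Lambda_b\,E\Lambda^\circ)\}\le C\Omega^ke^{C_1\Omega^2/m}(J/m^2+EY^2).$$
Finally, $EY^2\le C\Delta_4^{4-q}$ by Lemma 3. ∎

### S.7 Upper bounds in Theorems 1 and 2, and proof of Theorem 4

For Theorem 1 put $\lambda=1$. For Theorem 4 put $\lambda=\max\{2,\log(|\mathcal G|/\alpha)\}$, which is at most $C\log\log N$. We consider alternatives with
$$\Delta\ge A\max(\lambda^{1/q}\rho_S,\ \lambda^{1/2}\rho_0),$$
where the constant $A$ is chosen last. Since $\Delta\le C$, a large $A$ leaves no such alternatives when $n$ is below a given constant. We may therefore assume that $n$ is large.

**Resolutions.** Let $D$ be the power of two in $[\rho_0^{-1/s},2\rho_0^{-1/s})$. Then $D\ge\rho_R^{-1/s}$ and $D^d\le2^dN^2$.

We use $T^P$ only if $\rho_1<\rho_R$. In that case (3) gives
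$$\rho_1^{-k/t}\exp(\rho_1^{-2/t}/m)=N^2\rho_1^{4+d/s}\le n .$$
Thus $n^{-t/k}\le\rho_1<\rho_R\le n^{-c}$. The lower bound on $\rho_R$ gives $m\le n^C$, and the display gives $m\ge\rho_1^{-2/t}/\log n\ge n^c$. Hence $\lambda\le C\log\log n$, and the coupling in Proposition 2 fails with probability tending to zero.

Let $\Omega$ be the largest power of two not exceeding $\rho_1^{-1/t}/\sqrt{C_1}$. Then $\Omega^k\le n$ and
$$D^{-s}+\Omega^{-t}\le C\rho_1,\qquad\Omega^ke^{C_1\Omega^2/m}J/m^2\le Cn^2\rho_1^4.\tag{8}$$
For $T^P$ computed from the $\tilde\zeta_a$, we have $\hat V=2\sum_{a\ne a'}(\operatorname{Re}\tilde\zeta_a^*\tilde\zeta_{a'})^2$ and $E|\tilde\zeta_1^*\tilde\zeta_2|^2=\|\Gamma\|_F^2$. The variance formula for $U$-statistics gives
$$ET^P=n'(n'-1)|\mu|^2,\quad\operatorname{var}T^P\le4n^3|\mu|^2\|\Gamma\|_F+2n^2\|\Gamma\|_F^2,\quad E\hat V\le2n^2\|\Gamma\|_F^2.\tag{9}$$

**Rejection rules.** The test for Theorem 1 rejects if $T_D^R>C_2$, or if $\rho_1<\rho_R$ and $T^P_{D,\Omega}>C_2n^2\rho_1^2$. Under $H_0$ we have $\Delta_4=0$, so Proposition 2 and (8) give $\|\Gamma\|_F\le Cn\rho_1^2$. By Proposition 1, (9) and Chebyshev's inequality, the size is at most $\alpha$ for large $C_2$.

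The combined test rejects if
$$T^R_D>(2\lambda\hat V)^{1/2}\qquad\text{or}\qquad T^P_{D,\Omega}>e\lambda\hat V^{1/2},$$
each statistic being taken with its own $\hat V$. Indeed, the $p$-value is then at most $e^{-\lambda}$, by Hoeffding's inequality in the first case and by Bonami's inequality with $r=\lambda$ in the second.

**Power of $T^R$.** Put $\varrho=(v_D/n)^{1/2}$ and $\bar\Delta=C_3\max(\lambda^{1/2}\varrho,\lambda^{1/q}\rho_S)$. If $\Delta_4\ge\bar\Delta$, Proposition 1 gives $S+1\ge c\min(C_3^2,C_3^q)\lambda$. For large $C_3$, the inequalities of Chebyshev and Markov then give $T_D^R\ge S/10$ and $\hat V\le CS$ with probability at least $1-\alpha$. On this event both tests reject.

If $\rho_0=\rho_R$, then $\varrho\asymp\rho_R$, so $\Delta_4\ge\Delta\ge\bar\Delta$ for large $A$. This settles that case.

**Power of $T^P$.** It remains to treat $\rho_1<\rho_R$ and $\Delta_4<\bar\Delta$. By (4), $\varrho\ge\rho_R\ge n^{-t/k}\ge\rho_S$. Hence $\bar\Delta\le C_3\lambda^{1/q}\varrho$ and $\varrho^{-q}\le n^{1-q/2}$. Since $\varrho^4=J/(nm^2)$,
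$$\Delta_4^{4-q}\le C\lambda^{4/q}n^{-q/2}J/m^2\le CJ/m^2 .$$
Proposition 2 and (8) now give $\|\Gamma\|_F\le Cn\rho_1^2$ and, for large $A$, $|\mu|\ge cA\lambda^{1/2}\rho_1$. By (9), with probability at least $1-\alpha$,
$$T^P_{D,\Omega}\ge cA^2\lambda n^2\rho_1^2,\qquad\hat V^{1/2}\le Cn^2\rho_1^2 .$$
Both tests reject for large $A$. This proves Theorem 4 and the upper bound in Theorem 1.

**Theorem 2.** For (i), use only $T_D^R$, with $\rho_R$ in place of $\rho_0$. The same test proves (iv), because Lemmas 1 and 3 and Proposition 1 apply to the latent vector $(b,b^+)$, with $k+k'$ in place of $k$ in $q$.

For (ii), take $\hat b_i=b_i$ and $F_i(\omega)=e^{\mathrm i\omega^Tb_i}$. Lemma 2 and Proposition 2 then hold with $\Sigma$ replaced by $I$, without the exponential factors and without any coupling. The argument above applies with $\rho_K$ in place of $\rho_1$. ∎

### S.8 Lower bounds in Theorems 1 and 2

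Let $P_0$ be the null law with uniform $\nu$, $b_i\sim N(0,I)$ and
$$y_{ij}=z(w_{ij})^Tb_i+u_{ij}+u'_{ij},$$
where all $u_{ij}$ and $u'_{ij}$ are independent $N(0,1)$. It suffices to find mixtures of suitably separated alternatives whose total variation distance from $P_0$ is below $1-2\alpha$. Below, $\varepsilon>0$ is a small constant on which $c$ and $C$ do not depend.

**Step 1: the alternatives.** Let $0<\rho\le\rho_R$, $D=\lceil\rho^{-1/s}\rceil$, $J=D^d$ and $\Omega=\lceil\rho^{-1/t}\rceil$.

Fix a space of dimension $p+k+1$ of smooth functions with compact support in $(0,1)^d$. For each $l\in\{0,\dots,D-1\}^d$, it contains a function $\psi^{(l)}$ of unit $L^2$ norm such that $\psi_l(w)=\psi^{(l)}(Dw-l)$ is orthogonal to $x$ and $z$. The $\psi_l$ have disjoint supports, and $\int\psi_l^2=1/J$.

For $r\in\{0,\dots,\Omega-1\}^k$ put $\eta_r(b)=\eta(A_0\Omega b-r)$, where $A_0\ge\bar z$ is a constant. For independent uniform signs $\sigma_{lr}$ define
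$$f_l(b)=\sum_r\sigma_{lr}\eta_r(b),\qquad h_\sigma(w,b)=\varepsilon\rho\sum_l\psi_l(w)f_l(b).$$
By orthonormality, $\int_{\mathbb R^k} f_l^2=A_0^{-k}$. By the triangle inequality,
$$\int_{\mathbb R^k\setminus B_1}f_l^2\le A_0^{-k}\,\Omega^k\int_{|b|_\infty>(A_0-1)\Omega}\eta^2 .$$
Since $\eta$ is a Schwartz function, we can fix $A_0$ so that this is at most $A_0^{-k}/2$ for all $\Omega\ge1$. As $h_\sigma(\cdot,b)$ is orthogonal to $\tilde x$, every $h_\sigma$ then has $\Delta\ge c\varepsilon\rho$.

The sums of the absolute values of the integer translates of $\eta$, and of each of its derivatives, are bounded. Hence $|f_l|\le C$. The derivatives of $h_\sigma$ of order $j$ are at most $C\varepsilon\rho D^j$ in $w$ and $C\varepsilon\rho\Omega^j$ in $b$. By interpolation, both Hölder norms are at most $C\varepsilon$, so (C3) holds.

Under $P_\sigma$, let $u_{ij}$ have, given $w_{ij}$ and $b_i$, the density
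$$1+\sqrt{\pi/2}\;h_\sigma(w_{ij},b_i)\operatorname{sign}(u)$$
with respect to $N(0,1)$. This law has mean $h_\sigma(w_{ij},b_i)$ and second moment one. Thus $P_\sigma$ is of the form (2) and satisfies (C1).

**Step 2: a more informative experiment.** For $\tau\in[0,1]$, let $\mathcal E_\tau$ be the experiment which observes all $(w_{ij},u_{ij})$ and $\tilde b_i=b_i+\tau g_i$, with independent $g_i\sim N(0,I_k)$.

Take $\tau^2=1/(m\bar z^2)$. Then $\tau^2Z_iZ_i^T\preceq I$, so we may represent $u_i'$ as $\tau Z_ig_i+(I-\tau^2Z_iZ_i^T)^{1/2}g_i'$, with independent $g_i'\sim N(0,I_m)$. This gives
$$y_i=Z_i\tilde b_i+u_i+(I-\tau^2Z_iZ_i^T)^{1/2}g_i'.$$
The data can therefore be simulated from $\mathcal E_\tau$ by a rule which does not depend on the hypothesis. For Theorem 1 it suffices to work in this experiment.

**Step 3: the second moment.** Fix any $\tau\in[0,1]$. The likelihood ratio of one cluster in $\mathcal E_\tau$ is
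$$\mathcal L_\sigma=\int\prod_j\big\{1+\sqrt{\pi/2}\,h_\sigma(w_j,b)\operatorname{sign}(u_j)\big\}\,P(db\mid\tilde b).$$
Let $E_*$ denote expectation over $\tilde b$ and two independent draws $b,b'$ from $P(\cdot\mid\tilde b)$. Let $\sigma'$ be an independent copy of $\sigma$, with corresponding functions $f_l'$. Then
$$E_0\mathcal L_\sigma\mathcal L_{\sigma'}=E_*\Big\{1+\frac\pi2\int h_\sigma(w,b)h_{\sigma'}(w,b')\,dw\Big\}^m\le E_*e^{\theta W},\tag{10}$$
where
$$\theta=\frac\pi2\varepsilon^2m\rho^2J^{-1/2},\qquad W=J^{-1/2}\sum_lf_l(b)f_l'(b').$$
Since $\rho\le\rho_R$, we have $n\theta^2\le C\varepsilon^4nm^2\rho^{4+d/s}\le C\varepsilon^4$.

For fixed $b,b'$, the $J$ products in $W$ are independent, centered and bounded functions of the signs. By Hoeffding's inequality there is $c_0>0$ such that $H=E_*e^{c_0W^2}$ satisfies $E_{\sigma,\sigma'}H\le2$.

For fixed signs, Jensen's inequality gives $E_*\exp\{c_0W^2/\log(eH)\}\le e$. The sub-Gaussian bound then yields
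$$\log E_*e^{\theta W}\le\theta E_*W+C\theta^2\log(eH).$$
Let $\bar{\mathcal L}$ be the likelihood ratio of all $n$ clusters, averaged over $\sigma$. Then $E_0\bar{\mathcal L}^2=E_{\sigma,\sigma'}(E_0\mathcal L_\sigma\mathcal L_{\sigma'})^n$. For small $\varepsilon$ we have $2Cn\theta^2\le1$, and the inequalities of Cauchy–Schwarz and Jensen give
$$E_0\bar{\mathcal L}^2\le(2e)^{Cn\theta^2}\big\{E_{\sigma,\sigma'}\exp(2n\theta E_*W)\big\}^{1/2}.$$

Now $E_*W=J^{-1/2}\sum_l\sigma_l^TK\sigma_l'$, where $\sigma_l=(\sigma_{lr})_r$ and $K_{rr'}=E_*\eta_r(b)\eta_{r'}(b')$. Since $\cosh v\le e^{v^2/2}$, replacing first $\sigma_l$ and then $\sigma_l'$ by standard normal vectors can only increase the exponential moment. Thus, for $v^2\|K\|_F^2\le1/2$,
$$E\exp(v\,\sigma_l^TK\sigma_l')\le\det(I-v^2K^2)^{-1/2}\le\exp(v^2\|K\|_F^2).$$
Take $v=2n\theta/\sqrt J$ and multiply over $l$. If $n^2\theta^2\|K\|_F^2\le1/8$, we obtain
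$$E_0\bar{\mathcal L}^2\le\exp\big(C\varepsilon^4+2n^2\theta^2\|K\|_F^2\big).\tag{11}$$

**Step 4: the effect of the prediction error.** Given $\tilde b$, the vector $b$ is normal with mean $\tilde b/(1+\tau^2)$ and covariance $\tau_1^2I$, where $\tau_1^2=\tau^2/(1+\tau^2)\ge\tau^2/2$. The law of this conditional mean has density at most one.

For a unit vector $v$ put $\eta_v=\sum_rv_r\eta_r$. Then $v^TKv=E[E\{\eta_v(b)\mid\tilde b\}^2]$. This is at most the squared $L^2(\mathbb R^k)$ norm of the convolution of $\eta_v$ with $N(0,\tau_1^2I)$. The Fourier transform of $\eta_v$ vanishes for $|\omega|\le2A_0\Omega$, and $\int\eta_v^2\le\Omega^{-k}$. By Plancherel's identity,
$$0\le v^TKv\le\Omega^{-k}\exp(-2\tau^2A_0^2\Omega^2).$$
The matrix $K$ has order $\Omega^k$, so $\|K\|_F^2\le\rho^{k/t}\exp(-\bar z^2\tau^2\rho^{-2/t})$. Hence
$$n^2\theta^2\|K\|_F^2\le C\varepsilon^4N^2\rho^{4+d/s+k/t}\exp(-\bar z^2\tau^2\rho^{-2/t}).\tag{12}$$
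Whenever the right side is at most $C\varepsilon^4$, (11) bounds the total variation distance by $C\varepsilon^2$. For small $\varepsilon$ the separation rate is then at least $c\varepsilon\rho$.

**Step 5: the choice of $\rho$ and $\tau$.**

* *Theorem 1.* Take $\tau^2=1/(m\bar z^2)$ and $\rho=\rho_0$. By (3), the right side of (12) is at most $C\varepsilon^4$.
* *Theorem 2(i).* A residual-only test gives the same result for $y_i$ as for $u_i+u_i'$, so it can be simulated in $\mathcal E_1$. Take $\tau=1$ and $\rho=\rho_R\le n^{-c}$. The right side of (12) is at most $C\varepsilon^4n\exp(-\rho_R^{-2/t})\le C\varepsilon^4$.
* *Theorem 2(ii).* The data and the $b_i$ can be simulated from $\mathcal E_0$. Take $\tau=0$ and $\rho=\min(\rho_R,\rho_K)$.
* *Theorem 2(iii).* Let $u_{ij}$ instead be $N(h_\sigma(w_{ij},b_i),1)$. The expression in braces in (10) becomes $\int e^{h_\sigma h_{\sigma'}}dw$, which is at most $1+\int h_\sigma h_{\sigma'}dw+C\varepsilon^4\rho^4$. This removes $\pi/2$ from $\theta$ and multiplies (11) by $\exp(C\varepsilon^4N\rho^4)$. Take $\tau$ as for Theorem 1 and $\rho=\min(\rho_0,N^{-1/4})$.
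* *Theorem 2(iv).* Let $b_i^+$ be standard normal and independent of $b_i$. Apply the construction to $b^+$, in dimension $k'$. The data can be simulated from the $(w_{ij},u_{ij})$ alone, so the calculation for (i) applies.

**Step 6: the term $\rho_S$.** Let $\psi$ be the function $\psi_l$ for $D=1$. Let $\chi_0\neq0$ be smooth and supported in $B_1$, and put $r=\varepsilon n^{-1/k}$. Take
$$h(w,b)=\varepsilon r^t\psi(w)\chi_0(b/r),$$
with the same covariates, random effects and normal errors as under $P_0$. Then (C3) holds for small $\varepsilon$, and $\Delta=c\,\varepsilon r^{t+k/2}$, which is a constant multiple of $\rho_S$.

The data, together with the $b_i$, coincide with those under $P_0$ unless some $b_i$ lies in $B_r$. This has probability at most $n(2r)^k=(2\varepsilon)^k$. The bound $c\rho_S$ therefore holds in Theorem 1 and in Theorem 2(i)–(iii). The same argument in dimension $k+k'$ completes (iv). ∎
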